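\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\prog}{prog}
\DeclareMathOperator{\Ctr}{Center}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Steepest Descent in an Arbitrary Norm:\\ Polylogarithmic Dimension Dependence under Symmetric Noise}
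\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outside Euclidean geometry, averaging stochastic gradients may fail to reduce their noise until the batch size is polynomial in the dimension. We show that for centrally symmetric noise this cost can be avoided in every norm. For any norm on $\RR^d$, we estimate the center of a symmetric distribution with variance at most $\sigma^2$ in that norm from $B$ samples, with error $\mathcal O(\sigma\log^4(2d)/\sqrt B)$ with probability $3/4$. Steepest descent with this estimator finds an $\epsilon$-stationary point of a smooth nonconvex function using the Euclidean number of stochastic gradients times $\mathcal O(\log^8(2d))$. In contrast, Muon with exact orthogonalization and any preset momentum and batch schedule can need $n^{1-o(1)}$ samples on $n\times n$ problems where our method needs $\operatorname{polylog}(n)$. Our bounds count samples, not arithmetic operations.
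\end{abstract}

\section{Introduction}
The Muon optimizer \citep{jordan2024} is the spectral-norm member of a family of steepest descent methods, one for each norm \citep{bernstein2024}. Let $\|\cdot\|$ be a norm on $\RR^d$ with dual norm $\|\cdot\|_*$. We want to find $X$ with $\|\nabla f(X)\|_*\le\epsilon$, using independent calls to an oracle
\begin{equation}
G(X,\xi)=\nabla f(X)+Z(X,\xi),\qquad \E Z(X,\xi)=0 .
\end{equation}
Starting from $X_1$, we make all assumptions in the given norm:
\begin{equation}\label{eq:assume}
f(X_1)-\inf f\le R,\qquad \|\nabla f(X)-\nabla f(X')\|_*\le L\|X-X'\|,\qquad \E\|Z(X,\xi)\|_*^2\le\sigma^2,
\end{equation}
with $R,L,\sigma>0$. The usual method is
\begin{equation}\label{eq:sd}
\begin{aligned}
&G_t\leftarrow \textstyle\frac1B\sum_{i=1}^B G(X_t,\xi_{t,i}),\\
&B_t\leftarrow\beta B_{t-1}+(1-\beta)G_t,\\
&O_t\leftarrow\textstyle\argmax_{\|O\|\le1}\langle B_t,O\rangle,\\
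&X_{t+1}\leftarrow X_t-\eta_tO_t .
\end{aligned}
\end{equation}
For the spectral norm on $\RR^{m\times n}$ with $m\ge n$, the dual norm is the nuclear norm and \eqref{eq:sd} is Muon.

\citet{li2025} analyze this scheme under \eqref{eq:assume} with $\eta_t=\eta\|B_t\|_*$. In the spectral norm their variance term is $n\sigma^2/B$. They end by remarking that in an arbitrary norm a variance term of order $\sigma^2$ is unavoidable, even with mini-batches. To quantify this, fix a Euclidean norm $|\cdot|$ and a number $\rho\ge1$ with
\begin{equation}\label{eq:rho}
|g|\le\|g\|_*\le\rho|g|\qquad\text{for all }g .
\end{equation}
John's theorem always allows $\rho\le\sqrt d$, and the nuclear norm allows $\rho=\sqrt n$. Comparing norms gives a complexity whose leading term is $\rho^2LR\sigma^2/\epsilon^4$ \citep{pethick2025,kovalev2025}. For the spectral norm, large $m$ and general unbiased noise, the factor $\rho^2=n$ is necessary \citep{hubler2026,zhang2026}.

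The noise in those lower bounds is skewed. We call the noise \emph{symmetric} if $Z(X,\xi)$ and $-Z(X,\xi)$ have the same law for every $X$. This law may be unknown, may vary with $X$, and need not have a density. Symmetry does not rescue averaging. For example, if $Z=\pm\sigma e_ie_i^\top$ with a random sign and a random $i\le n$, the mean of $B\ll n$ samples still has nuclear norm about $\sigma$. Our main result (Theorem~\ref{thm:main}) is that, for symmetric noise and \emph{every} norm, replacing the mean by a nonlinear estimator reduces the number of oracle calls to
\begin{equation}\label{eq:main}
\mathcal O\left(\frac{LR}{\epsilon^2}+\log^8(2\rho)\,\frac{LR\sigma^2}{\epsilon^4}\right).
\end{equation}
If the noise is skewed but its law does not depend on $X$, the same holds after a one-time cost of $\mathcal O(\rho^2\sigma^2/\epsilon^2)$ calls. Both statements follow from a statistical result, Theorem~\ref{thm:center}, which estimates a center of symmetry at the rate $\sigma\log^4(2\rho)/\sqrt B$. Section~\ref{sec:muon} shows that Muon does not attain \eqref{eq:main}. Section~\ref{sec:lower} shows that, still under symmetric noise, the term $LR\sigma^2/\epsilon^4$ is necessary in the spectral norm for large $m$, and a logarithmic loss in estimation is necessary in $\ell_\infty$.

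Earlier ways to avoid $\rho^2$ restrict the norm or measure the noise differently. \citet{hubler2026} and \citet{sokolov2026} use smoothness or regularity constants of the dual norm, which are polynomial in $n$ for the nuclear norm. \citet{xie2025} assume a stronger, adaptive variance bound. Symmetry has been used for sign descent with unimodal noise \citep{bernstein2019} and for nonlinear SGD in Euclidean geometry \citep{armacki2025}. In statistics, estimating a center of symmetry on the line is classical \citep{stone1975}. For general norms, the mean estimators of \citet{lugosi2019} improve confidence bounds, but their guarantee retains the expected error of the sample mean. We know of no earlier bound, for estimation or optimization under symmetric noise, that covers all norms with polylogarithmic dimension dependence.

Throughout, $c,C,C_0,C_1$ and the constants in $\mathcal O(\cdot)$ are absolute.

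\section{Slow convergence of Muon under symmetric noise}\label{sec:muon}
In this section $\|\cdot\|$ is the spectral norm and $|\cdot|$ is the standard Euclidean norm. Consider a run with at most $N$ steps that draws stochastic gradients $G_1,\dots,G_N$ at its iterates on a preset schedule, starting from $X_1=0$:
\begin{equation}\label{eq:linear}
\begin{aligned}
&B_t\leftarrow\textstyle\sum_j\alpha_{tj}G_j,\\
&O_t\leftarrow U_tV_t^\top,\text{ where }B_t=U_tS_tV_t^\top\text{ is the compact SVD},\\
&X_{t+1}\leftarrow X_t-\eta_tO_t .
\end{aligned}
\end{equation}
The sum is over the gradients drawn so far, the $\alpha_{tj}$ are deterministic real numbers, and $O_t=0$ if $B_t=0$. The stepsizes may depend on the data in any way. This covers heavy-ball and Nesterov momentum, all preset batch sizes, and both schemes of \citet{li2025}.

\begin{theorem}\label{thm:muon}
Let $N\ge4$, $s=\lceil\log(4N)/\log\log(4N)\rceil$ and $n=2^sN$, so that $n=N^{1+o(1)}$. There is a convex quadratic on $\RR^{n\times n}$ and an oracle satisfying \eqref{eq:assume}, with bounded symmetric noise whose law does not depend on $X$, such that every method \eqref{eq:linear} has
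\[
\E\min_t\|\nabla f(X_t)\|_*\ge\min\left\{\sqrt{LR/2},\ \frac{\sigma}{9\log^{5/2}(4N)}\right\}.
\]
\end{theorem}

\begin{proof}
We use the standard anticommuting matrices
\[
A_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(s-i)},\qquad i=1,\dots,s .
\]
For $z\in\RR^s$, the matrix $A(z)=\sum_iz_iA_i$ is symmetric and traceless, and $A(z)^2=|z|^2I$. Hence
\begin{equation}\label{eq:dead}
\text{if }|\mu|<|z|,\text{ the polar factor of }\mu I+A(z)\text{ is the traceless matrix }A(z)/|z| .
\end{equation}
Let $v=g/|g_0|$, where $g\in\RR^s$ and $g_0\in\RR$ are independent standard Gaussians. This Cauchy vector has characteristic function $e^{-|z|}$. So for independent copies, $\sum_j\alpha_jv_j$ has the law of $(\sum_j|\alpha_j|)v$. The density of $v$ is at most $\Gamma(\frac{s+1}2)\pi^{-(s+1)/2}$, which gives the first of the bounds
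\begin{equation}\label{eq:cauchy}
\PP(|v|\le r)\le\frac{\Gamma(\frac{s+1}2)}{\sqrt\pi\,\Gamma(\frac s2+1)}\,r^s\le r^s,\qquad \PP(|v|>u)\le\frac{\E|g|}{u}\le\frac{\sqrt s}{u}.
\end{equation}
Put $\bar v=v\mathbf 1\{|v|\le4N\sqrt s\}$. Integrating the second bound gives $\E|\bar v|\le\sqrt s(1+\log(4N))$ and $\E|\bar v|^2\le8Ns$.

Set $r=(4N)^{-1/s}$, $\kappa=\sigma/(3\sqrt s\log(4N))$ and $\gamma=\min\{\kappa r,\sqrt{2LR}\}$. The matrix $X$ has $N$ consecutive diagonal blocks of size $2^s$. Let $x_b$ be $2^{-s}$ times the trace of block $b$, and define
\[
f(X)=\frac1N\sum_{b=1}^N\Big(\gamma x_b+\frac L2x_b^2\Big),\qquad Z=\frac\kappa n\diag\big(A(\bar v_1),\dots,A(\bar v_N)\big),
\]
with independent $\bar v_b$. The gradient is block diagonal with blocks $(\gamma+Lx_b)I/n$. Since $|x_b|\le\|X\|$, it is $L$-Lipschitz as in \eqref{eq:assume}. Also $f(0)-\inf f=\gamma^2/(2L)\le R$, and
\[
\E\|Z\|_*^2=\kappa^2\,\E\Big(\frac1N\sum_b|\bar v_b|\Big)^2\le\kappa^2s\big((1+\log(4N))^2+8\big)\le\sigma^2 .
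\]

Now fix a block $b$, and let $v_{j,b}$ be its Cauchy vector in the $j$th sample. By \eqref{eq:cauchy} and a union bound, with probability at least $1/2$ none of these vectors is truncated and
\[
\Big|\sum_j\alpha_{tj}v_{j,b}\Big|>r\sum_j|\alpha_{tj}|
\]
for every $t$ whose coefficients are not all zero. On this event, suppose that $x_b=0$ at $X_1,\dots,X_t$. Then $B_t$ is zero or block $b$ of $nB_t$ has the form in \eqref{eq:dead}. Polar factors of block diagonal matrices are taken blockwise, so $x_b=0$ at $X_{t+1}$ too. By induction, block $b$ contributes $\gamma/N$ to $\|\nabla f(X_t)\|_*$ for all $t$.

Summing over $b$ gives $\E\min_t\|\nabla f(X_t)\|_*\ge\gamma/2$. The claim follows from $r\ge1/\log(4N)$ and $s\le2\log(4N)$.
\end{proof}

\section{Convergence of steepest descent in an arbitrary norm}\label{sec:main}
We return to a general norm satisfying \eqref{eq:rho}, and analyze the scheme
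\begin{equation}\label{eq:scheme}
\begin{aligned}
&Y_{t,i}\leftarrow G(X_t,\xi_{t,i}),\quad i=1,\dots,B,\\
&G_t\leftarrow\Ctr(Y_{t,1},\dots,Y_{t,B}),\\
&O_t\leftarrow\textstyle\argmax_{\|O\|\le1}\langle G_t,O\rangle,\\
&X_{t+1}\leftarrow X_t-\eta O_t .
\end{aligned}
\end{equation}
The estimator $\Ctr$ turns the search for one vector $\theta$ into a regression problem with $k$ unknown vectors $w_j\theta/\sqrt k$, where the $w_j$ are random signs. Symmetry lets us simulate measurements of these unknowns with noise that is independent of $w$. We solve the regression problem in such a way that a randomly signed sum of the $k$ errors exceeds the noise level by only logarithmic factors. The errors are essentially independent of $w$, so $w$ itself can serve as the random signs. The signed sum of the unknowns is $\sqrt k\,\theta$, and we gain a factor $\sqrt k$.

Let $k\ge1$ be a power of two. For $U=(U_1,\dots,U_k)\in(\RR^d)^k$, write $w\cdot U=\sum_jw_jU_j$ and
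\[
|U|^2=\sum_j|U_j|^2,\qquad \|U\|_\av^2=\frac1k\sum_j\|U_j\|_*^2,\qquad \|U\|_\rad^2=\E_w\|w\cdot U\|_*^2,
\]
where $w$ is uniform on $\{\pm1\}^k$. A $k\times k$ matrix $H$ acts on such arrays by $(HU)_i=\sum_jH_{ij}U_j$.

Fix a Hadamard matrix $H$, so that $H_{ij}=\pm1$ and $H^\top H=kI$. Set
\[
J=\lceil2\log_2(2\rho)\rceil\ge2,\qquad H_l=HD_l\quad(l=0,\dots,J),
\]
where the $D_l$ are independent diagonal matrices of independent uniform signs. These are the randomized Hadamard transforms of \citet{ailon2009}. Every row of $H_l$ is uniform on $\{\pm1\}^k$, and \eqref{eq:rho} gives
\begin{equation}\label{eq:compare}
\|U\|_\rad\le\rho|U|,\qquad |H_l^{-1}U|=k^{-1/2}|U|\le\|U\|_\av .
\end{equation}

We need one result from Banach space theory, Pisier's bound on the Rademacher projection (\citealp{pisier1980}; see also \citealp[Chapter 14]{milman1986}). It states that, with $K=C_0\log(2\rho)\ge1$, for every $k$ and every $\phi:\{\pm1\}^k\to\RR^d$,
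\begin{equation}\label{eq:pisier}
\big\|\big(\E[w_j\phi(w)]\big)_{j=1}^k\big\|_\rad\le K\big(\E\|\phi(w)\|_*^2\big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:mean}
Let $M\in(\RR^d)^k$ be any function of $D_l$ with $\|M\|_\av\le\tau$. Then $\|\E[H_l^{-1}M]\|_\rad\le K\tau$.
\end{lemma}
\begin{proof}
Let $w^i$ be row $i$ of $H_l$. Then $(H_l^{-1}M)_j=\frac1k\sum_iw^i_jM_i$. The row $w^i$ is uniform and determines $D_l$, so $M_i$ is a function of $w^i$. By the triangle inequality, \eqref{eq:pisier} and Cauchy--Schwarz,
\[
\|\E[H_l^{-1}M]\|_\rad\le\frac Kk\sum_i\big(\E\|M_i\|_*^2\big)^{1/2}\le K\tau .\qedhere
\]
\end{proof}

Lemma~\ref{lem:mean} controls a bias but says nothing about fluctuations. We control those in the Euclidean norm, by averaged projections onto feasible sets that are enlarged a little more in each round. Fix $\tau>0$ and let $\cB=\{U:\|U\|_\rad\le K\tau\}$. Given measurements $M=(M_0,\dots,M_J)$ with $M_l\in(\RR^d)^k$, start from $U^0=H_0^{-1}M_0$ and, for $l=1,\dots,J$, compute
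\begin{equation}\label{eq:recover}
\begin{aligned}
&\cC_l\leftarrow\{V:\|H_lV-M_l\|_\av\le\tau\}+(l-1)\cB,\\
&U^l\leftarrow\tfrac12\big(U^{l-1}+\Pi_{\cC_l}U^{l-1}\big).
\end{aligned}
\end{equation}
Here $\Pi_{\cC_l}$ is the projection in the norm $|\cdot|$ onto the nonempty compact convex set $\cC_l$. Denote the output $U^J$ by $\cR(M)$. It also depends on $D=(D_0,\dots,D_J)$.

\begin{lemma}\label{lem:recover}
The map $\cR$ has the following properties.
\begin{enumerate}
\item[(a)] $\cR\big((M_l+H_lU)_l\big)=\cR(M)+U$ for every $U$.
\item[(b)] $|\cR(M+\Delta)-\cR(M)|\le k^{-1/2}\sum_{l=0}^J|\Delta_l|$ for every $\Delta$.
\item[(c)] If $M$ is deterministic and $\|M_l\|_\av\le\tau$ for all $l$, then $\E_D\|\cR(M)\|_\rad^2\le(2JK\tau)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Adding $\Delta_l$ to each $M_l$ translates $U^0$ by $H_0^{-1}\Delta_0$ and $\cC_l$ by $H_l^{-1}\Delta_l$. This proves (a). For a closed convex set $\cC$, both $\Pi_\cC$ and $I-\Pi_\cC$ are nonexpansive. Hence
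\[
\Pi_{z+\cC}(x)=x-(I-\Pi_\cC)(x-z)
\]
is $1$-Lipschitz in $x$ and in $z$ separately. Induction on $l$ and \eqref{eq:compare} give (b).

For (c), let $a_l$ be the Euclidean distance from $U^l$ to $l\cB$. Then $a_0=|U^0|\le\tau$ by \eqref{eq:compare}. Fix $l\ge1$, condition on $D_0,\dots,D_{l-1}$, and write $\E_l$ for the expectation over $D_l$. Let $P=\Pi_{\cC_l}U^{l-1}$, and let $Q$ be the point of $(l-1)\cB$ nearest to $U^{l-1}$.

Since $\|M_l\|_\av\le\tau$, the set $\cC_l$ contains $(l-1)\cB$. Therefore $|P-U^{l-1}|\le a_{l-1}$. As $U^{l-1}$ is fixed by the conditioning,
\begin{equation}\label{eq:var}
\E_l|P-\E_lP|^2\le\E_l|P-U^{l-1}|^2\le a_{l-1}^2 .
\end{equation}
Next, for each of the finitely many values of $D_l$, write $P=V+W$ with $\|H_lV-M_l\|_\av\le\tau$ and $W\in(l-1)\cB$. Then $\|H_lV\|_\av\le2\tau$, so Lemma~\ref{lem:mean} gives $\E_lV\in2\cB$. By convexity,
\[
\E_lP\in(l+1)\cB,\qquad\text{and hence}\qquad \tfrac12(Q+\E_lP)\in l\cB .
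\]
Comparing $U^l$ with this point and using \eqref{eq:var}, we obtain
\[
\E_la_l^2\le\frac14\E_l\big|(U^{l-1}-Q)+(P-\E_lP)\big|^2=\frac14\big(a_{l-1}^2+\E_l|P-\E_lP|^2\big)\le\frac12a_{l-1}^2 .
\]
Thus $\E a_J^2\le2^{-J}\tau^2\le\tau^2/(4\rho^2)$. Finally $\|U^J\|_\rad\le JK\tau+\rho a_J$ by \eqref{eq:compare}, and (c) follows.
\end{proof}

We now define $\Ctr(Y_1,\dots,Y_B)$ for a given variance bound $\sigma^2$. If $B<J(J+1)$, it returns $Y_1$. Otherwise let $k$ be the largest power of two with $kJ(J+1)\le B$. Label $kJ(J+1)$ of the samples as $Y_{l,i,r}$, with $0\le l\le J$, $1\le i\le k$ and $1\le r\le J$, and let $\bar Y$ be their mean. Set $q=\sqrt{2J}$ and $\tau=6J\sigma$. For $x\in\RR$, choose by a fixed rule signs $s_r(x)\in\{\pm1\}$ for which
\[
[x]=q\sum_{r=1}^J2^{-r}s_r(x)
\]
is nearest to $x$. Draw $D$ and a uniform $w\in\{\pm1\}^k$, independently of each other and of the data, and return $\hat\theta$ given by
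\begin{equation}\label{eq:center}
\begin{aligned}
&c_{l,i}\leftarrow k^{-1/2}(H_lw)_i,\\
&M_{l,i}\leftarrow q\textstyle\sum_{r=1}^J2^{-r}s_r(c_{l,i})\,Y_{l,i,r}+(c_{l,i}-[c_{l,i}])\,\bar Y,\\
&\hat\theta\leftarrow k^{-1/2}\,w\cdot\cR(M).
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:center}
Let $\|\cdot\|_*$ be any norm on $\RR^d$ satisfying \eqref{eq:rho}. Let $Y_i=\theta+Z_i$ for $i=1,\dots,B$, where the $Z_i$ are independent and symmetric with $\E\|Z_i\|_*^2\le\sigma^2$. Then, with probability at least $3/4$,
\[
\|\Ctr(Y_1,\dots,Y_B)-\theta\|_*\le C_1\frac{\sigma\log^4(2\rho)}{\sqrt B}.
\]
\end{theorem}
\begin{proof}
If $B<J(J+1)$, the claim follows from $\PP(\|Z_1\|_*>2\sigma)\le1/4$. Otherwise define
\[
U^\star_j=\frac{w_j\theta}{\sqrt k},\qquad \Xi_{l,i}=q\sum_{r=1}^J2^{-r}s_r(c_{l,i})Z_{l,i,r},\qquad \Delta_{l,i}=(c_{l,i}-[c_{l,i}])(\bar Y-\theta).
\]
Then $M_l=H_lU^\star+\Xi_l+\Delta_l$ and $k^{-1/2}w\cdot U^\star=\theta$. By Lemma~\ref{lem:recover}(a),
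\begin{equation}\label{eq:split}
\hat\theta-\theta=k^{-1/2}\,w\cdot\cR(\Xi)+k^{-1/2}\,w\cdot\big(\cR(\Xi+\Delta)-\cR(\Xi)\big).
\end{equation}

We start with the first term. Given $(w,D)$, the signs $s_r(c_{l,i})$ are fixed, and each sample enters $\Xi$ once. By symmetry and independence, the conditional law of $\Xi$ does not depend on these signs. Hence
\begin{equation}\label{eq:indep}
w,\ D\text{ and }\Xi\text{ are mutually independent.}
\end{equation}
Minkowski's inequality gives $\E\|\Xi_l\|_\av^2\le q^2\sigma^2$. So
\[
\PP\Big(\max_l\|\Xi_l\|_\av>\tau\Big)\le\frac{(J+1)\,2J}{36J^2}\le\frac1{12}.
\]
Condition on any $\Xi$ outside this event. By \eqref{eq:indep} and Lemma~\ref{lem:recover}(c),
\[
\E_{D,w}\|w\cdot\cR(\Xi)\|_*^2=\E_D\|\cR(\Xi)\|_\rad^2\le(2JK\tau)^2 .
\]
Therefore the first term of \eqref{eq:split} has norm at most $7JK\tau/\sqrt k=42J^2K\sigma/\sqrt k$, except with conditional probability at most $4/49<1/12$.

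The second term is a rounding error. The possible values of $[x]$ are the odd multiples of $q2^{-J}$ in $(-q,q)$, so
\[
|x-[x]|\le q2^{-J}+(|x|-q)_+ .
\]
Here $q2^{-J}\le2^{-J/2}\le1/(2\rho)$. Hoeffding's inequality gives $\PP(|c_{l,i}|>u)\le2e^{-u^2/2}$, and thus
\[
\E(|c_{l,i}|-q)_+^2\le\int_0^\infty4ue^{-(q+u)^2/2}\,du\le4e^{-J}\le\rho^{-2}.
\]
It follows that $\E(c_{l,i}-[c_{l,i}])^2\le9/(4\rho^2)$. In the Euclidean norm we also have $\E|\bar Y-\theta|^2\le\sigma^2/(kJ(J+1))$. Since $\|k^{-1/2}w\cdot V\|_*\le\rho|V|$ for every $V$, Lemma~\ref{lem:recover}(b) and Cauchy--Schwarz bound the expected norm of the second term by
\[
\rho\sum_{l=0}^J\frac{\E|\Delta_l|}{\sqrt k}\le\rho(J+1)\cdot\frac3{2\rho}\cdot\frac{\sigma}{\sqrt{kJ(J+1)}}\le\frac{2\sigma}{\sqrt k}.
\]
So this norm is at most $24\sigma/\sqrt k\le6J^2K\sigma/\sqrt k$, except with probability at most $1/12$.

The three exceptional probabilities add up to at most $1/4$. Outside these events, using $k\ge B/(3J^2)$,
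\[
\|\hat\theta-\theta\|_*\le\frac{48J^2K\sigma}{\sqrt k}\le\frac{84J^3K\sigma}{\sqrt B}.
\]
Both $J$ and $K$ are $\mathcal O(\log(2\rho))$, which proves the theorem.
\end{proof}

We can now prove the convergence result. Its second part symmetrizes the noise at a reference point, as in \citet{armacki2025}.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:assume} and \eqref{eq:rho}, and let $0<\epsilon\le\sqrt{LR}$. Take
\[
\eta=\frac{\epsilon}{4L},\qquad T=\left\lceil\frac{32LR}{\epsilon^2}\right\rceil,\qquad B=\left\lceil\left(\frac{32C_1\sigma\log^4(2\rho)}{\epsilon}\right)^2\right\rceil .
\]
\begin{enumerate}
\item[(i)] If the noise is symmetric, then update \eqref{eq:scheme} satisfies
\begin{equation}\label{eq:goal}
\frac1T\sum_{t=1}^T\E\|\nabla f(X_t)\|_*\le\epsilon
\end{equation}
and uses $\mathcal O\big(LR/\epsilon^2+\log^8(2\rho)LR\sigma^2/\epsilon^4\big)$ oracle calls.
\item[(ii)] Suppose instead that the law of $Z(X,\xi)$ does not depend on $X$. Let $\bar G$ be the mean of $\lceil256\rho^2\sigma^2/\epsilon^2\rceil$ initial samples at $X_1$. Run \eqref{eq:scheme} with variance bound $4\sigma^2$ and
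\[
Y_{t,i}=G(X_t,\xi_{t,i})-G(X_1,\xi'_{t,i})+\bar G,
\]
using fresh independent samples. Then \eqref{eq:goal} holds, and the bound on the number of calls in (i) increases by $\mathcal O(\rho^2\sigma^2/\epsilon^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\delta=\epsilon/16$ and $\nabla_t=\nabla f(X_t)$. Put $b=0$ in case (i) and $b=\bar G-\nabla f(X_1)$ in case (ii). In both cases $\E\|b\|_*\le\rho(\E|b|^2)^{1/2}\le\delta$.

Given the past, the $Y_{t,i}$ are independent and symmetric about $\nabla_t+b$. In case (ii) this holds because the difference of two independent copies of the noise is symmetric, with second moment at most $4\sigma^2$. By Theorem~\ref{thm:center}, the event $\mathcal E_t=\{\|G_t-\nabla_t-b\|_*\le\delta\}$ has conditional probability at least $3/4$. On $\mathcal E_t$,
\[
\langle\nabla_t,O_t\rangle\ge\|G_t\|_*-\|G_t-\nabla_t\|_*\ge\|\nabla_t\|_*-2\delta-2\|b\|_* .
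\]
Off $\mathcal E_t$ we still have $\langle\nabla_t,O_t\rangle\ge-\|\nabla_t\|_*$. Hence $\E\langle\nabla_t,O_t\rangle\ge\frac12\E\|\nabla_t\|_*-4\delta$. Smoothness gives
\[
f(X_{t+1})\le f(X_t)-\eta\langle\nabla_t,O_t\rangle+\frac{L\eta^2}2 .
\]
Taking expectations and summing over $t$,
\[
\frac1T\sum_{t=1}^T\E\|\nabla_t\|_*\le\frac{2R}{\eta T}+L\eta+8\delta\le\epsilon .
\]
The number of calls is $TB$ in case (i), and $2TB$ plus the initial batch in case (ii).
\end{proof}

\begin{remark}
Take $L=R=\sigma=1$ and $\epsilon=1/(10\log^{5/2}(4N))$ in Theorem~\ref{thm:muon}. No method \eqref{eq:linear} reaches this accuracy with $N=n^{1-o(1)}$ samples and steps. Update \eqref{eq:scheme} reaches it with $\operatorname{polylog}(n)$ samples.
\end{remark}

\begin{remark}
The extra term in (ii) cannot be removed. In the spectral norm, the $\Omega(n\sigma^2/\epsilon^2)$ lower bound of \citet[Theorem 3.7]{hubler2026} uses noise whose law does not depend on $X$.
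\end{remark}

\section{Optimality of the rates}\label{sec:lower}
We first show that Theorem~\ref{thm:center} must contain some power of $\log\rho$.

\begin{theorem}\label{thm:log}
Let $\|\cdot\|_*=\|\cdot\|_\infty$ on $\RR^d$ with $d\ge16$. For every estimator $\hat\theta$, there are i.i.d.\ samples satisfying the assumptions of Theorem~\ref{thm:center} for which, with probability at least $1/2$,
\[
\|\hat\theta-\theta\|_\infty\ge\frac\sigma{12}\min\Big\{1,\sqrt{(\log d)/B}\Big\}.
\]
\end{theorem}
\begin{proof}
By scaling take $\sigma=1$, and let $a=\frac16\min\{1,\sqrt{(\log d)/B}\}$. Let $V$ have density proportional to $(1-v^2)^2$ on $[-1,1]$. Under $P_0$ the coordinates of a sample are independent copies of $V$. Under $P_j$, coordinate $j$ is replaced by $a+(1-a)V$. Then $P_j$ is symmetric about $ae_j$, with noise of norm at most $1$.

The variable $W=(1-V)/(1+V)$ has $\E W=3/2$ and $\E W^2=6$. Therefore
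\[
\mathrm{KL}(P_j\|P_0)=-3\log(1-a)-2\E\log(1+aW)\le3(a+a^2)-3a+6a^2=9a^2 .
\]
By Fano's inequality, $B$ samples identify a uniformly random $j$ with probability at most $(9Ba^2+\log2)/\log d\le1/2$. Any estimate with error less than $a/2$ identifies $j$.
\end{proof}

The Euclidean lower bound of \citet{arjevani2023} uses skewed noise, so it does not apply directly to our setting. We therefore prove a symmetric version. It uses a chain of hidden directions as in \citet{carmon2020}, and Gaussian masking with a change of measure as in \citet{zhang2026}.

\begin{theorem}\label{thm:lower}
Consider the spectral norm on $\RR^{m\times n}$, with $0<\epsilon\le c\min\{\sigma,\sqrt{LR}\}$ and
\[
m\ge C\,\frac{LR}{\epsilon^2}\log\frac{LR\sigma^2}{\epsilon^4}.
\]
Suppose a randomized algorithm accesses $f$ only through $G$, and outputs $\hat X$ with $\E\|\nabla f(\hat X)\|_*\le\epsilon$ on every instance of \eqref{eq:assume} with symmetric noise. Then it needs at least $cLR\sigma^2/\epsilon^4$ oracle calls.
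\end{theorem}
\begin{proof}
We construct a Euclidean instance and apply it to the first column of $X$, with $X_1=0$. This preserves \eqref{eq:assume}, because $|Xe_1|\le\|X\|$ and $\|ge_1^\top\|_*=|g|$.

Let $x=(x_1,\dots,x_S)\in(\RR^p)^S$, and let $u_1,\dots,u_S\in\RR^p$ be independent uniform unit vectors. Put $s_j=\sqrt{1+|x_j|^2}$, $q_j=\langle u_j,x_j\rangle/s_j$ and $q_0=1$. Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. Define
\[
h_i(x)=\frac12\sum_{j=1}^Ss_j-\sum_{j=1}^i\psi(q_{j-1})(1+q_j),\qquad h=h_S,\qquad \prog(x)=\max\{j\ge0:q_j>1/8\}.
\]
Then $h(0)-\inf h\le2S$. The first two derivatives of $s_j$ and $q_j$ are bounded by absolute constants, and the Hessian of $h$ is block tridiagonal. So for an absolute constant $\ell$, the gradient $\nabla h$ is $\ell$-Lipschitz and $|\nabla h_i-\nabla h_{i-1}|\le\ell$.

We claim that $|\nabla h(x)|\ge1/8$ whenever $\prog(x)<S$. Let $j\ge1$ be the first index with $q_j\le1/4$, and put $y=x_j/s_j$. Since $\psi(q_{j-1})=1$ and $\psi'\ge0$, block $j$ of the gradient is $v=\frac12y-b(u_j-q_jy)$ for some $b\ge1/s_j\ge s_j^{-2}$. Thus
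\[
\langle v,y-u_j\rangle=\tfrac12\big(1-s_j^{-2}-q_j\big)+b\big(1-q_j^2-q_js_j^{-2}\big).
\]
If $q_j\ge-1/2$, the last bracket is at least $1/2$, so the sum is at least $(1-q_j)/2\ge3/8$. If $q_j<-1/2$, the last bracket is nonnegative and the first term is at least $1/4$. As $|y-u_j|\le2$, the claim follows.

At a point with $\prog(x)=i$, let the oracle return $\nabla h(x)$ plus independent $\mathcal N(0,\bar\sigma^2/(2p))$ noise on the coordinates of blocks $\{i,i+1\}\cap\{1,\dots,S\}$. This noise is symmetric with variance at most $\bar\sigma^2$. If $i<S$, then $\nabla h=\nabla h_{i+1}$ at this point, and $\nabla h_{i+1}-\nabla h_i$ is supported on the noisy blocks.

Let $M=\lfloor\bar\sigma^2/(512\ell^2)\rfloor$ and assume $M\ge1$. Suppose the algorithm makes $N=SM$ calls, and regard its output as query $N+1$. Let $\mathcal A_j$ be the event that some query has progress at least $j$, and that at most $M$ queries of progress $j-1$ precede the first such query. If the output has progress $S$, some $\mathcal A_j$ occurs by the pigeonhole principle.

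To bound $\PP(\mathcal A_j)$, consider the oracle that uses $h_{j-1}$ in place of $h$ and computes progress from $q_0,\dots,q_{j-1}$ only. Under the resulting law $\mathbb Q$, the queries are independent of $u_j,\dots,u_S$. The spherical cap bound gives
\[
\mathbb Q(\mathcal A_j)\le(N+1)Se^{-p/128}.
\]
Before progress reaches $j$, the two oracles differ only at queries of progress $j-1$, by a Gaussian mean shift of length at most $\ell$. Let $\Lambda$ be the product of the likelihood ratios of the answers to these queries, stopped after $M$ of them. Each factor has conditional second moment at most $\exp(2p\ell^2/\bar\sigma^2)$, so $\E_{\mathbb Q}\Lambda^2\le e^{p/256}$. By Cauchy--Schwarz,
\[
\PP(\mathcal A_j)=\E_{\mathbb Q}[\Lambda\mathbf 1_{\mathcal A_j}]\le\sqrt{(N+1)S}\,e^{-p/512}.
\]
Taking $p$ to be a sufficiently large constant times $\log(2N)$, rounded up, makes $\sum_j\PP(\mathcal A_j)\le1/2$. Hence $\E|\nabla h(\hat x)|\ge1/16$ for some fixed $u_1,\dots,u_S$.

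Finally set $\gamma=32\epsilon$ and
\[
f(x)=\frac{\ell\gamma^2}{L}\,h\Big(\frac{Lx}{\ell\gamma}\Big),\qquad S=\left\lfloor\frac{LR}{2\ell\gamma^2}\right\rfloor,\qquad\bar\sigma=\frac\sigma\gamma,
\]
and multiply the oracle's answers by $\gamma$. For small enough $c$ we have $S,M\ge1$, and for large enough $C$ we have $Sp\le m$. The instance satisfies \eqref{eq:assume}, and after $SM=\Omega(LR\sigma^2/\epsilon^4)$ calls the expected gradient norm is still at least $2\epsilon$.
\end{proof}

\begin{remark}
In the worst case over norms on $\RR^d$, Theorems~\ref{thm:center} and~\ref{thm:log} place the estimation error for $B\ge\log d$ between $\sqrt{\log d}$ and $\log^4d$ times $\sigma/\sqrt B$, up to constants. We do not know the correct power. The estimator requires exact symmetry and a known bound on $\sigma$. It consists of $\mathcal O(\log(2\rho))$ convex projections, whose arithmetic cost we have not analyzed.
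\end{remark}

\begin{thebibliography}{99}\small

\bibitem[Ailon and Chazelle(2009)]{ailon2009}
N.~Ailon and B.~Chazelle. The fast Johnson--Lindenstrauss transform and approximate nearest neighbors. \emph{SIAM Journal on Computing}, 39(1):302--322, 2009.

\bibitem[Arjevani et~al.(2023)]{arjevani2023}
Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199:165--214, 2023.

\bibitem[Armacki et~al.(2025)]{armacki2025}
A.~Armacki, D.~Bajovi\'c, D.~Jakoveti\'c, and S.~Kar. Sharp high-probability rates for nonlinear SGD under heavy-tailed noise via symmetrization. arXiv:2507.09093, 2025.

\bibitem[Bernstein and Newhouse(2024)]{bernstein2024}
J.~Bernstein and L.~Newhouse. Old optimizer, new norm: An anthology. arXiv:2409.20325, 2024.

\bibitem[Bernstein et~al.(2019)]{bernstein2019}
J.~Bernstein, J.~Zhao, K.~Azizzadenesheli, and A.~Anandkumar. signSGD with majority vote is communication efficient and fault tolerant. In \emph{ICLR}, 2019.

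\bibitem[Carmon et~al.(2020)]{carmon2020}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184:71--120, 2020.

\bibitem[H\"ubler et~al.(2026)]{hubler2026}
F.~H\"ubler, T.~Pethick, and S.~Sra. Free heavy-tailed lunch for Muon: A theoretical justification of empirical success. arXiv:2606.14560, 2026.

\bibitem[Jordan et~al.(2024)]{jordan2024}
K.~Jordan et~al. Muon: An optimizer for hidden layers in neural networks. \url{https://kellerjordan.github.io/posts/muon/}, 2024.

\bibitem[Kovalev(2025)]{kovalev2025}
D.~Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645, 2025.

\bibitem[Li and Hong(2025)]{li2025}
J.~Li and M.~Hong. A note on the convergence of Muon. arXiv:2502.02900, 2025.

\bibitem[Lugosi and Mendelson(2019)]{lugosi2019}
G.~Lugosi and S.~Mendelson. Near-optimal mean estimators with respect to general norms. \emph{Probability Theory and Related Fields}, 175:957--973, 2019.

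\bibitem[Milman and Schechtman(1986)]{milman1986}
V.~D. Milman and G.~Schechtman. \emph{Asymptotic Theory of Finite Dimensional Normed Spaces}. Lecture Notes in Mathematics 1200, Springer, 1986.

\bibitem[Pethick et~al.(2025)]{pethick2025}
T.~Pethick, W.~Xie, K.~Antonakopoulos, Z.~Zhu, A.~Silveti-Falls, and V.~Cevher. Training deep learning models with norm-constrained LMOs. arXiv:2502.07529, 2025.

\bibitem[Pisier(1980)]{pisier1980}
G.~Pisier. Sur les espaces de Banach $K$-convexes. \emph{S\'eminaire d'Analyse Fonctionnelle 1979--1980}, \'Ecole Polytechnique, 1980.

\bibitem[Sokolov et~al.(2026)]{sokolov2026}
I.~Sokolov, A.~Tyurin, and P.~Richt\'arik. Rennala NSGD: Asynchronous stochastic optimization beyond Euclidean geometry. arXiv:2610.38773, 2026.

\bibitem[Stone(1975)]{stone1975}
C.~J. Stone. Adaptive maximum likelihood estimators of a location parameter. \emph{Annals of Statistics}, 3(2):267--284, 1975.

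\bibitem[Xie et~al.(2025)]{xie2025}
S.~Xie, T.~Wang, B.~Wu, and Z.~Li. A tale of two geometries: Adaptive optimizers and non-Euclidean descent. arXiv:2511.20584, 2025.

\bibitem[Zhang and Lin(2026)]{zhang2026}
J.~Zhang and T.~Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.

\end{thebibliography}

\end{document}
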